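# Rengo Kriegspiel with Private Rejections and Basic Ko is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rengo Kriegspiel is Go played by two teams of two, in which nobody sees anyone else's moves. Hearn and Demaine singled it out as a game played by people that might be undecidable although its board is finite. We prove that deciding whether a team has a forced win from a given, commonly known $n\times n$ position is equivalent to the Halting Problem. We assume area scoring, the basic ko rule, no suicide, public passes and captures, and a referee who rejects illegal moves privately without giving a reason. If rejections are instead announced to everyone, the problem is decidable in doubly exponential time. We conclude with the consequences for computational theories of games and the role played by each rule.

## I. Introduction

Churchill, Biderman and Herrick [4] showed that *Magic: The Gathering* is undecidable by building a Turing machine from cards. Their tape is an ever-growing collection of tokens. This places the result outside the theory of Hearn and Demaine [8], [9], in which each game has finitely many positions.

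That theory makes a more surprising prediction. A game with finitely many positions can be undecidable if it is played by teams with private information. Hearn and Demaine named one candidate among games that people play: Rengo Kriegspiel. We settle its forced-win problem under two natural conventions for illegal moves. The rules are stated in full in Section II.

**Theorem 1.** *Consider Rengo Kriegspiel with area scoring, basic ko, no suicide, and private, unexplained rejections. Deciding whether White has a forced win from a commonly known $n\times n$ position is $\Sigma^0_1$-complete.*

**Theorem 2.** *If, under otherwise identical rules, every player hears each rejection, then the problem is decidable in doubly exponential time.*

### A. Previous Work

Peterson and Reif [12] and Pnueli and Rosner [13] established undecidability for abstract team games and distributed synthesis. Demaine and Hearn [8] brought such games into Constraint Logic. Coulombe and Lynch applied this to video games with custom levels [5], and showed that enough communication between teammates restores decidability [6].

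The question about Rengo Kriegspiel is raised in [9]. Its undecidability is recorded as a conjecture in [4], where it is attributed to Auger and Teytaud [1]. Those authors also study optimal winning probabilities, which we do not consider.

Work following [4] has strengthened the bounds for *Magic* [2], [16] and treated other card games [7], [11], always by storing unbounded information in the position. Ordinary Go is PSPACE-hard [10], and EXPTIME-complete under Japanese rules [15].

### B. Our Contribution

We know of no earlier traditional board game, with finitely many positions on each board, whose forced-win problem has been proved undecidable.

We borrow three ideas. Making teammates simulate a machine by giving them staggered private signals comes from [12], [13]. Policing a collection of kos with a fight that evaluates a formula is Robson's idea [15]. Theorem 2 uses Reif's knowledge-set construction [14].

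The main difficulty is particular to Go. Endless play requires captures, and captures are public. We must therefore convey private information indefinitely while the public record stays fixed. We must also stop White from signalling, and let White punish deviations that White cannot see.

### C. Overview

Section II gives the rules, the upper bounds and the problem we reduce from. Section III sketches the construction, and Section IV builds it and proves it correct. Section V discusses the result.

## II. Preliminaries

Four players move in rotation, with colours alternating. The White players are Alice (player 1) and Bob (player 2). A *ply* is one player's turn.

The mover privately proposes points until one is legal, or passes. The referee tells only the mover about a rejection and gives no reason. Everyone then learns whether the mover passed and which stones were captured. These are the referee's replies in tournament Phantom Go [3], with rejections kept private.

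Suicide is illegal, as is recreating the board as it stood before the preceding ply (basic ko). Two consecutive passes end the game, which is scored by area with all stones counted as they stand. Infinite play is not a win. A position includes the player to move and any current ko ban.

A strategy maps a player's past observations to a list of proposals ending in a pass. White has a *forced win* if some pair of strategies wins against every legal sequence of Black moves. Black could produce any such sequence by luck, so we treat Black as one player who sees everything.

### A. Upper Bounds

By König's lemma, a forced win takes a bounded number of plies. For each bound there are finitely many strategies to test. The problem is therefore in $\Sigma^0_1$.

*Proof of Theorem 2.* Fix White's strategies. A player's list and the number of rejections determine the move played. By induction, everything either White player knows is a function of the public record. White is thus equivalent to one player who chooses lists using that record.

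There are $2^{O(n^2)}$ game states. Consider the perfect-information game on sets of states consistent with the record, in which White chooses lists and the opponent chooses consistent announcements. White must reach a set consisting of finished, won games. This reachability game has doubly exponential size and is solved by backward induction. ∎

### B. Relay Games

A *relay game* has a finite alphabet $\Gamma$ containing a symbol **done**, and initial symbols $x_{-1},x_0$. An adversary chooses $\tau\in\{1,2,\dots,\infty\}$. Put $b_t=1$ if $t\ge\tau$, and $b_t=0$ otherwise.

Alice owns the odd rounds and Bob the even rounds. The owner of round $t$ learns $b_t$ and writes $x_t\in\Gamma$. Neither learns the other's bits or symbols. A table specifies which $x_t$ are *allowed*, given $(x_{t-2},x_{t-1},b_t)$. The team wins if, for every $\tau$, it writes only allowed symbols and eventually writes **done**, which ends the game.

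**Lemma 1.** *From a Turing machine $M$ one can compute a relay game that is winnable exactly when $M$ halts on blank input. In this game, $x_{t-1}$ determines whether round $t$ is the last.*

*Proof.* Assume that $M$ starts on square 2, moves at every step, and halts precisely by stepping onto square 1. That square holds a marker $\triangleright$. Let $Q$ consist of the tape symbols, the tape symbols with a head and state attached, and the markers $\triangleright,\blacktriangleright$.

Define $\delta:Q^2\to Q^2$ as follows. If $\rho$ is a marker, then $\delta(\lambda,\rho)=(\text{blank},\rho)$. Otherwise, if exactly one entry carries the head and it is about to move to the other, $\delta$ performs that step. A step onto $\triangleright$ deletes the head and writes $\blacktriangleright$. All other pairs are fixed.

Let $C_{-1}$ be the initial tape, with square 0 blank. Obtain $C_t$ from $C_{t-1}$ by applying $\delta$ to every pair of squares $(j-1,j)$ with $j\ge1$ and $j\equiv t\pmod2$. Squares beyond $t+2$ are blank in $C_t$. Square 1 eventually holds $\blacktriangleright$ exactly when $M$ halts.

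The symbols are **ready**, **done**, and triples $(\gamma,\lambda,\rho)\in\mathbb Z_4\times Q^2$. Put
$$\sigma_t(j)=(j\bmod4,\ C_{t-1}(j-1),\ C_{t-1}(j)),$$
$x_{-1}=(1,\text{blank},\triangleright)$ and $x_0=\sigma_0(2)$.

After **ready**, only **done** is allowed, and **done** is allowed nowhere else. After two triples, **ready** is allowed if $\gamma_{t-2}$ is odd and $\rho_{t-2}\ne\triangleright$. A triple is allowed if the following hold, where $(\lambda',\rho')=\delta(\lambda_{t-1},\rho_{t-1})$:

1. $\gamma_t=\gamma_{t-2}+2(1-b_t)$.
2. If $\gamma_{t-1}=\gamma_t-1$ then $\lambda_t=\rho'$. If $\gamma_{t-1}=\gamma_t+1$ then $\rho_t=\lambda'$.
3. If $b_t=0$ then $\rho_t$ is blank.

Let $j_t$ be the smaller of $t+2$ and the least $j\ge\tau$ with $j\equiv t\pmod2$. This is exactly what the owner knows about $\tau$. If $M$ halts, the team wins by writing $\sigma_t(j_t)$ until a sufficiently late odd round, fixed in advance, and then writing **ready** and **done**.

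Conversely, take a winning strategy. Let $T$ be the first round in which **ready** is written for any $\tau$. Rule 1 gives $\gamma_t\equiv j_t\pmod 4$, so $T$ is odd. Also $T\ge3$.

We claim that $x_t=\sigma_t(j_t)$ for $t<T$, apart from the irrelevant entry $\lambda_t$ when $j_t=1$. Argue by induction. If $j_t=t+2$, rules 2 and 3 force both entries. If $j_t=j\le t$, the case $\tau=j$ forces $\rho_t$, and for $j>1$ the indistinguishable case $\tau=j-1$ forces $\lambda_t$.

For each finite $\tau$, one of the players never distinguishes $\tau$ from $\tau+1$. Moreover, $x_T=$ **ready** exactly when $x_{T+1}=$ **done**. Since $\tau=\infty$ agrees with all large $\tau$ through round $T+1$, it follows that $x_T=$ **ready** for every $\tau$. Taking $\tau=1$ gives $C_{T-3}(1)=\blacktriangleright$. ∎

## III. An Overview of the Construction

We turn the game of Lemma 1 into a Go position with three elements.

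### A. The Cells

Normal play takes place in small *cells*, where stones can be placed and captured repeatedly. A White player writes a symbol by playing in one cell of a register. Later that player fills the other cells, and Black captures them all. The captures do not reveal which stone came first.

Black keeps two hidden stones. Their location determines whether a certain White move is suicide, and so conveys $b_t$ to the player who tries it.

### B. The Script

A periodic script prescribes the order of play. Its public record does not depend on the bits or symbols. Between the significant moves, the sides take kos around a ring, so that the board records the current place in the script.

### C. The Mazes

At any turn Black can start a sequence of forcing captures in a *maze*. It succeeds when the cells satisfy a prescribed monotone formula. Each scripted Black move makes the formula true, and the scripted reply makes it false. There are two mazes, and White can disable only one of them in a single move. White therefore has no time to signal, but wins if Black concedes a spare move.

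## IV. The Full Construction

### A. Cells and Facts

A *wall* is a chain with four one-point eyes. In diagrams, `X` is a Black wall and `O` is a White wall. Omitted corner stones are coloured so as to keep distinct chains separate.

```
   ko        white cell     black cell     probe

                 R R
  X 1          1 R z X        J 1 1          R
X q p O      O v g c X      R h s r O      X u K
  X 2          2 S S          X 2 2          D
```

Lower-case letters are the points where play occurs. The script puts Black stones on $p,v,s,r$ and White stones on the others. The chains `1`, `2` and `D` are White, and `1` and `2` belong to the two mazes. The chains `R`, `S`, `J` and `K` are Black. We call `R` and `S` *readers*.

Each reader and each $K$ has its adjacent cell points and one eye as its only liberties. The eye is an empty point next to a lone White stone, both enclosed by the chain. Black can fill it only by publicly capturing that stone, which again leaves one eye. *Proposing the eye* means proposing both points. This is accepted only if it captures the chain.

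The cells are connected and used as follows.

- A ko is *held* by Black if $p$ is Black, and by White if $q$ is White.
- A white cell is *ready* if only $g$ is occupied, *written* if only $g,c$ are, and *spent* if only $v$ is.
- A black cell is *ready* if only $s$ is occupied, *loaded* if only $s,r$ are, and *spent* if only $h$ is.
- Each black cell has its own ko, its *key*. The cell's chain $J$ replaces the leftmost `X` of the key, and has no liberties except possibly $h$ and $q$.
- Player $i$ has a probe $u_i$, with chains $D_i,K_i$, and two black cells called *signal cells*. The chain $D_i$ replaces the `O` of both. Its only possible liberties are $u_i$ and their two points $r$.
- There are two *escape points* $y_1,y_2$. Each has a reader on one side and White walls on the others.

We count probes and escape points as cells. Two properties will be used repeatedly. First, White's move at $h$ in a ready black cell is suicide if Black holds the key, and captures $J$ if White holds it. Second, White's move at an empty $u_i$ is suicide exactly when both adjoining points $r$ are Black.

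The mazes read the following *facts*.

| Fact | Meaning |
|---|---|
| $[p]$, $[v]$ | The point is Black |
| $[r]$ | Both $s$ and $r$ are Black |
| $\langle h\rangle$, $\langle u\rangle$, $\langle y\rangle$ | The point is not White |
| $\langle c\rangle$ | $g$ and $c$ are not both White |
| $\langle z\rangle$ | $g$ and $z$ are not both White |

White moves can only destroy facts, and Black moves can only create them. A move affects the facts of one cell only, except that capturing $D_i$ can also restore $\langle u_i\rangle$.

A *term* is a set of facts. A position *matches* it if all those facts hold. We first build mazes for arbitrary finite families of terms $\Phi_1\supseteq\Phi_2$.

### B. Building the Mazes

A *node* is an empty point with four White neighbours. A *link* is a White chain whose liberties are two nodes. Each node has a *guard*, a White chain with two liberties: the node and an *answer point* adjacent to a White wall. Unless stated otherwise, all neighbours of an answer point are White. Capturing any guard will be enough for Black.

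Wires are made by repeating this pattern:

```
L L X *
L + o + *
X G X *
```

Here `+` marks a node, `L` is a link of any length, `o` is a one-stone link, and `G` guards the left node. Normally the three stars are a guard, an outgoing link and a White wall, in any order. Replacing the wall by a second outgoing link gives a fork. Replacing it by a mirrored entrance on the right gives a merge.

Black can play on a node only by capturing. Once one end of a link is Black, Black can capture it at the other end, putting that node's guard in atari. White cannot immediately capture the new stone: on the left it has two liberties, and on the right it is protected by ko. White must therefore save the guard, and Black can continue along the wire.

Two chains are *in contact* if they run side by side for $N$ points, where $N$ is the total number of answer points plus five. We need the following gadgets.

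**Pairs.** Two nodes that each adjoin a wall can share a guard, each serving as the other's answer point. When Black takes one, White takes the other.

**Crossings.** Merge two wires and then fork them again. Pair a node on each of the four arms with a node on each neighbouring arm, using eight different nodes. Black can use the crossing once, and only by going straight across.

**Doors.** The door for $[p]$, $[v]$ or $[r]$ in maze $k$ uses the cell's chain `k` as a link. This link also adjoins the cell points, so it can be captured only if the fact holds.

The door for any other fact puts the corresponding reader in contact with both the guard and the outgoing link of a node. If the fact is false, the reader has only its eye. White can then answer the atari by capturing the reader, which saves the guard and blocks the link.

**Start and goal.** A start node adjoins a White wall and a one-stone link with no other liberty. Its answer point adjoins the guard, a White wall, a lone White stone with no other liberty, and a Black chain called the *hostage*. The hostage's only liberties are this point and an eye like a reader's. Black can legally play on this answer point, but doing so captures the lone stone. A goal node has two guards in place of a guard and an outgoing link.

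Maze $k$ begins with a *trunk* leading from its start. For each fact in turn, the trunk forks into a door and a *bypass*, which then merge. A node after the door is paired with one on the bypass, so the door cannot be entered backwards.

The trunk then forks into one *lane* for each term of $\Phi_k$. For each fact in that term, a node of the lane is paired with a node of the fact's bypass. The lanes merge into a *final wire*, which has a link in contact with each of the two hostages and ends at the goal. Lastly, each $K_i$ is in contact with a link on an unforked part of the trunk of maze 1.

### C. Layout and Scoring

The cells and their connecting chains $J,D_i$ form disjoint trees. Draw each trunk as a simple curve going round these trees, with doors on the inner side and bypasses on the outer side. Draw the lanes on the outer side, crossing one another as necessary, and lead the final wire past the hostages. No route through one maze then crosses itself.

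Draw the two mazes so that they cross only at plain wires. At each such place, fork the wire of maze 2, cross with both strands, and merge them again. A single White stone now always leaves one maze with a route for each of its terms.

Magnify this plane drawing by a factor $\kappa$ and put it on the grid, keeping the displayed patterns fixed and making the connecting chains thin. Line each chain with a wall of the opposite colour, except where it is meant to touch something else, and fill the remaining space with walls. Where a Black chain `B` and a White chain `W` part company, the walls begin like this:

```
O O X X
B B W W
O B W X
```

For large $\kappa$ every wall has room for its eyes. Every guard also has room for a winding tail of $\Omega(\kappa^2)$ stones, each adjacent to a Black wall. The number $Z$ of points that hold neither wall stones nor guard stones is $O(\kappa)$. Choose $\kappa$ so that every tail has at least $2Z+4$ stones. Then pad the board with walls until the White walls and guards total exactly $\lfloor n^2/2\rfloor+1$ stones.

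If White connects every guard to a wall, White wins by passing thereafter. Black's stones are then never removed, so Black must eventually pass too.

If Black captures a guard, Black can occupy at least $Z+2$ points of its tail. These stones join walls, so Black permanently holds at least half the board and White cannot win.

### D. Playing in the Mazes

**Lemma 2.** *Suppose Black is to move, has played only on points $p,v,s,r$, and has captured neither $D_i$. Suppose White has made at most one move outside the cells. Black can prevent a White win if either:*

*(a) the position matches a term of $\Phi_2$; or*

*(b) it matches a term of $\Phi_1$, and White has neither played on a liberty of a guard nor captured a $K_i$.*

*Proof.* In either case some maze has an undamaged route for the term. Black follows it, taking the doors for the term's facts, the other bypasses, and then the term's lane.

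These doors are intact. A reader of a true fact has at least two liberties. A link in a cell could gain liberties from the capture of an adjoining reader or $J$, but this requires $g$ or $h$ to be White, which makes the link's fact false.

At each node, White must therefore use the answer point or lose the guard. No such answer lies on Black's route. At the goal two guards are in atari, and Black captures one. ∎

White's defence begins every turn with two instructions.

- **R1.** If Black has just filled a liberty of a guard, propose the eye of its reader, if it has one still on the board. Then propose the guard's other original liberty.
- **R2.** Propose the eyes of both hostages.

Every Black move on an original liberty of a guard is a capture that identifies the point, so either player can follow R1. To *call* a maze is to play on the answer point of its start. This connects the start guard and puts the hostage in atari.

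**Lemma 3.** *Suppose White has played only in cells, and Black has filled no liberty of a guard. White can force a win if either:*

*(a) Black now fills such a liberty, in a position matching no term of $\Phi_1$; or*

*(b) White now calls maze 1 or captures a $K_i$, in a position matching no term of $\Phi_2$.*

*Proof.* Call a Black move *urgent* if it fills an original liberty of a guard not yet connected to a wall. Short of the goal, R1 answers every urgent move, by connecting the guard or giving it $N$ liberties. In particular, paired nodes are never both Black.

While Black makes only urgent moves, the cells do not change. To reach a final wire, Black must capture a path of links from a start. The path goes straight at crossings and follows some lane, so it passes forwards through every door of that lane's term.

This is impossible at the door of a false fact. For a link in a cell that is immediate. A reader of a false fact could escape capture only by gaining liberties from a captured link. But its door links cannot be captured backwards, and a link it touches inside a white cell cannot be captured while $g$ is White.

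Thus Black reaches no final wire in case (a). The same holds in case (b), where maze 1 is either blocked or has no urgent first move.

Consider Black's first non-urgent move. If White occupies the answer point of a start, R2 now captures a hostage and blocks both final wires. This needs no knowledge of a partner's call.

Otherwise one maze is already publicly blocked, because a $K_i$ was captured or R1 put a White stone on its start node. White calls the other maze, unless it too is blocked. Black cannot start that maze urgently, so White captures a hostage after the next non-urgent move.

Both players now know that both mazes are blocked. From then on they answer urgent moves by connecting the guard. On other turns they propose all answer points, and pass if none is accepted. Every guard is connected before Black has made $N$ non-urgent moves, so Black cannot fill the liberties opened by any contact in time. White wins. ∎

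### E. A Round of the Script

Put $m=2|\Gamma|+1$. We use four *registers*, each with $m$ white cells labelled by $(\Gamma\times\{0,1\})\cup\{*\}$, and four spare white cells $E_0,\dots,E_3$. Registers and spares are indexed modulo 4. We also use $2m$ black cells called *decoys*, the four signal cells, and an extra ko $e$.

The script consists of *blocks* of consecutive plies, shown in parentheses below. Naming a ko means capturing in it. Let $C'$ be the previously cleared cell of the same colour as $C$, with its points primed.

To *clear* a written white cell $C$, play
$$(\text{W }g',\ \text{B }e,\ \text{W }z,\ \text{B }v,\ \text{W }e).$$
To clear a black cell $C$, play the three blocks
$$(\text{B key}(C)),$$
$$(\text{B }s',\ \text{W key}(C'),\ \text{B slot},\ \text{W }h,\ \text{B key}(C')),$$
$$(\text{W key}(C')).$$
In both cases $C'$ goes from spent to ready, and $C$ becomes spent.

At the *slot*, Black loads $C$ if it is not loaded. Otherwise Black loads another ready cell, different from $C'$. This is a signal cell of the round's owner during step 1 below if $b_t=0$, and any decoy otherwise. Thus three cells are loaded just after a slot, and two at all other times.

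Round $t$, owned by player $i$, has five steps.

1. Clear the decoys in order. Afterwards the owner's signal cells are both loaded if $b_t=0$, and two decoys are loaded if $b_t=1$.
2. *Observation.* If $b_t=0$, the owner writes $E_{t+2}$. If $b_t=1$ and $u_i$ is empty, the owner plays $u_i$. If $u_i$ is already White, the owner writes $E_t$.
3. The owner writes cell $(x_t,b_t)$ of register $t$, for any allowed $x_t$.
4. Clear the owner's two signal cells.
5. The owner writes the other $m-1$ cells of register $t-2$, in any order. Clear that register, and then $E_t$.

The spares let a player use one turn on $u_i$ without changing any capture. Before that turn the player writes each spare two rounds early, and afterwards just in time.

We call the owner's moves in steps 2 and 3, and the writes in step 5, *secret plies*. Each is a block by itself. White stones on points $c,u$ are *secret stones*. The place in the script determines how many lie in each register, and how many lie in each player's probe and two spares together.

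Between blocks, insert at least ten *ring plies* of each colour. These use a cyclically ordered set of kos, of which Black holds an arc. Black takes the ko just beyond the front of the arc, and White takes the one at its rear. Adjust the padding so that secret plies fall to the owner, every $h$ falls to the partner, and the script and turn order repeat after four rounds.

Black clearings give Black an excess of $2m+2$ plies per round. White clearings and secret plies give White the same excess. Both sides therefore make the same number of ring plies per period, and we use that many ring kos. With enough padding, the arc and its complement always have length at least ten.

The game starts in the middle of the padding before round 1, just after a White ring ply and with its ko ban in force. The cells $*$ in registers 3 and 0 are written, and stand for $x_{-1},x_0$. The spares $E_1,E_2$ are written and $E_0$ is spent. The first two decoys are loaded. Bob's second signal cell is spent and Black holds its key. All other black and white cells are ready, White holds $e$ and the other keys, and the probes and escape points are empty.

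### F. Choosing the Terms

A *scripted position* is one with White to move that can arise by following the script, before **done** is written in step 3. The position and its place in the script determine the permitted moves. We call all other legal moves *wrong*.

Write $F(P)$ for the set of facts true in $P$, and $Pw$ for the result of move $w$. Let $\Phi_2$ consist of $F(Y)$ for all scripted $Y$. Let $\Phi_1$ contain these terms and $F(Yw)$ for every wrong move $w$ in a cell, with two exceptions.

- **E1.** Just after a slot, $w$ captures the stones of a loaded cell other than $C$. This exception does not cover capturing the second decoy after the very first slot of the game.
- **E2.** At an observation with $b_t=0$, $w$ occupies an escape point.

For each move of type E2, let $P$ be the position after that move and Black's next ring ply. Add to $\Phi_1$ the term $F(P)$, and $F(Pw)$ for every legal White move $w$ in a cell. We call these the *escape terms*.

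These finite families depend only on play in the cells and are computable. The position is now fully specified.

### G. Keeping White to the Script

**Lemma 4.** *If White has a forced win, the relay game is winnable.*

*Proof.* Fix winning strategies, and consider all plays in which Black follows the script. We prove by induction on plies that White makes no wrong move, and that each player's observations depend only on the bits that player has received.

By Lemma 2, a wrong move must be of type E1 or E2.

Just after a slot, consider all plays that give the mover the same observations, and hence the same list. Take the earliest entry $w$ accepted in any of them. If it is the scripted move, it is legal and accepted in all of them. Otherwise it is of type E1, and is the point $h$ of a loaded cell $A\ne C$.

There is another play with the same observations in which $A$ is ready. If $A$ is a decoy, Black keeps the same bits and never chooses $A$ at a slot. At most four decoys are unavailable at any choice, so this is possible. If $A$ is a signal cell, Black uses $\tau=t$ instead. The mover is not the owner and cannot tell the difference, and by Lemma 1 this play has not ended earlier.

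In that other play $w$ is legal, since it captures $J$. It is therefore accepted, and it is wrong and covered by neither exception. This is a contradiction.

Now suppose the owner makes a move of type E2. Black plays the next ring ply. The partner has the same observations as in a play with $\tau=t$, where neither of these two White turns admits an exception. The partner's move is thus the scripted ring ply or a move that is illegal in that play. Playing on a liberty of a guard is legal in both plays, and neither $K_i$ can be captured since both probes are empty. The resulting position matches an escape term, so Lemma 2(b) gives a contradiction.

Finally, the list and the accepted move determine all rejections. Apart from register writes, the scripted move is determined by the mover's own bits. At a register write, it is the first point $c$ of an unwritten cell of that register on the list, since all such points are legal. This completes the induction.

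The symbols written therefore form a relay strategy that obeys the table. Scripted play contains no passes, so it must reach **done** for every $\tau$. ∎

### H. When Black Leaves the Script

Given a winning relay strategy, White follows this plan whenever R1 and R2 produce no move.

1. If Black captures a White stone on a probe immediately after an observation ply, play an escape point. At White's next turn, call maze 1.
2. If the last announcement differs from the script in any other way, call maze 1. Do the same if **done** has just been written. Alice knows when this happens, because she wrote **ready**.
3. Otherwise propose the scripted move, and call maze 1 if it is rejected.

At an observation, a player who has not yet played $u_i$ proposes first $u_i$, then the eye of $K_{3-i}$, and then the write in $E_{t+2}$. The player takes $b_t=1$ exactly when he or she has played $u_i$. If the partner has played a probe and $u_i$ is rejected, then $K_{3-i}$ is captured. So, as long as the script continues, the bits have the form required by the relay game.

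Call a position with Black to move *calm* if White has followed this plan, all announcements have agreed with the script, and White has not called a maze.

Outside slots, the announcement determines Black's move. At a slot, Black either loads a cell or places a non-capturing stone elsewhere, which we call *waste*. White's accepted scripted moves capture exactly what they should. In particular, Black holds the key when White proposes $h$, so that move is accepted only if $C$ is loaded. Hence in a calm position
$$\#\text{loaded cells}+\#\text{waste stones}=2,\tag{1}$$
and all other stones agree with a scripted play.

**Lemma 5.** *Let $X$ be calm.*

*(a) $X$ matches no term of $\Phi_1$.*

*(b) Let $\beta$ be an unscripted Black move, or any Black move if **done** has just been written. At a slot, count as scripted every non-capturing move that leaves three loaded cells, including $C$. If $X\beta$ matches $F(Y)\in\Phi_2$, then $\beta$ captures a White stone on a probe immediately after an observation ply, and $Y$ is an observation position with bit 0.*

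*Proof.* Suppose a term arising from $Y$ is matched. All but at most one ko of Black's arc in $Y$ must belong to the arc in $X$. After shifting by whole periods, either $Y$ precedes $X$ with at most one White ring ply between them, or $Y$ follows $X$ with at most one Black ring ply between them. The intervening plies therefore meet at most one block. In each case we find a fact of the term that fails.

**(a), with $Y$ before $X$.** The term is $F(Y)$ or $F(Yw)$. Consider White's scripted ply at $Y$.

If it is not secret, it destroys a fact $[p]$, $[v']$, $\langle h\rangle$ or $\langle z\rangle$ that no other move destroys. That fact is still false in $X$, with two exceptions.

- The ply is $z$ and Black has since played $v$. Then White holds $e$ in $X$. The ko rule prevents $w$ from taking $e$, so the term requires Black to hold it.
- The ply is $\text{key}(C')$ and Black has since retaken it. Then White has also played $h$ and a ring ply. The move $w$ cannot destroy both corresponding facts.

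If the ply is secret, $X$ has one more secret stone than $Y$. A match forces the secret stones of $X$ to be exactly those of $Y$ together with $w$. In steps 3 and 5 this makes $w$ a permitted move. In step 2 the only wrong possibility is that $w$ writes $E_{t+2}$ although $Y$ has bit 1. But then the term requires two loaded decoys. By (1) there is no waste, so White's proposal of $u_i$ would have been accepted.

**(a), with $Y$ after $X$.** Consider Black's last ply before $Y$.

- If it takes a ko, $w$ cannot retake it. Its fact is false in $X$ unless the ko is $\text{key}(C')$ and $X$ precedes the block. In that case $\langle h'\rangle$ is false in $X$, and it survives $w$ because $h'$ is suicide.
- If it is $s'$, the same fact $\langle h'\rangle$ works.
- If it is $v$, then $\langle c\rangle$ is false in $X$, and no single move destroys it in $Y$.
- If it is a slot, the term requires three loaded cells, contrary to (1). The only other possibility is the special capture excluded from E1. That term forces both occupied registers of $X$ to hold $*$. Then $X$ precedes the first slot of the game, and lacks the newly loaded cell.

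**(a), for escape terms.** The same comparison of arcs applies to $P$. If $X$ precedes $P$, it lacks the ring ko just taken by Black, which $w$ cannot retake. If $X$ follows $P$, it has an additional secret stone and White has made another ring ply. One move $w$ cannot account for both.

**(b), preliminaries.** Every term of $\Phi_2$ requires at least two loaded cells. By (1), we may assume that $X$ has no waste or that $\beta$ is at a point $r$.

Suppose $\beta$ captures a White stone on $u_i$. Then it is at the point $r$ of one of player $i$'s signal cells, and the other is loaded. At most one loaded cell lies elsewhere. Consequently:

(†) In this situation $Y$ belongs to a round of player $i$ with bit 0, and both its probes are empty.

**(b), with $Y$ before $X$.** Consider White's last ply before $X$.

- If it is $g'$, Black cannot restore $[v']$, since without waste $v'$ is suicide.
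- If it takes a ko, Black cannot retake it. Its fact holds in $Y$ unless the ko is $e$ and $Y$ precedes $g'$. In that case use $[v']$ instead.
- If it is $z$, only the scripted move restores $\langle z\rangle$.
- If it is $h$, the term requires $\langle h\rangle$. It also requires a third loaded cell if $Y$ immediately precedes $h$, and Black's possession of $\text{key}(C')$ otherwise. One move cannot supply both requirements.
- If it is secret, $X$ has a secret stone that $Y$ lacks, in the register just written or among the owner's probe and spares. A written cell without waste has two liberties. So the ply must be an observation, and $\beta$ must capture the probe stone. If $Y$ were earlier than the observation position, a ring fact would fail. With (†), this is the stated exception.

**(b), with $Y$ after $X$.** If **done** has just been written, the term requires that cell to be unwritten. As above, $\beta$ cannot achieve this. Otherwise consider Black's scripted ply at $X$.

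If it is not a slot, it creates a fact $[p]$, $[v]$ or $\langle h'\rangle$ that no other move creates. That fact holds in $Y$ unless the ply is $e$ and $Y$ follows the block. In that case the term requires both $[v]$ and a new ring fact, which $\beta$ cannot supply.

If it is a slot and $Y$ comes after the following $h$, the term requires $\text{key}(C')$. The ko rule forbids taking it.

There remains the position $Y$ immediately after the slot. A match requires three loaded cells including $C$, so there is no waste. Since $\beta$ is unscripted, it must capture some $D_i$ with a White stone on $u_i$. By (†), the round belongs to player $i$ and the other probe is not White in $X$. Because $X$ is calm, $u_i$ was therefore played in the current round, and the slot is in step 4. But then the current register records bit 1 in $X$ and bit 0 in $Y$, so the term is not matched. ∎

### I. Halting

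**Lemma 6.** *If the relay game is winnable, White has a forced win.*

*Proof.* White follows the plan of Section IV-H. Play cannot stay calm forever, because **done** is eventually written. We check each way in which calm play can end.

*Black fills a liberty of a guard.* White wins by Lemmas 5(a) and 3(a).

*White calls maze 1 under instruction 2.* White wins by Lemmas 5(b) and 3(b).

*White calls maze 1 after a rejection.* After a slot, Black's move was unscripted and Lemma 5(b) applies. At any other time the rejection implies waste, so at most one cell is loaded. In both cases no term of $\Phi_2$ is matched, and Lemma 3(b) applies.

*White captures $K_{3-i}$.* The proposal $u_i$ was rejected, so there is waste on $u_i$ or both of player $i$'s signal cells are loaded. In the first case too few cells are loaded for any term of $\Phi_2$. In the second, a matching term would come from a round with bit 0 and would require $\langle u_{3-i}\rangle$, which is false. Lemma 3(b) applies.

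*Black captures a probe stone immediately after an observation.* Let the position be $X\beta$. There is at most one waste stone, so White can occupy an escape point $y$. This stone joins a wall, and every term of $\Phi_2$ requires $\langle y\rangle$. No such term can be matched again.

Nor does $X\beta y$ match a term of $\Phi_1$. It lacks a ring ko required by each escape term. The only other terms omitting $\langle y\rangle$ have the form $F(Yy)$. Matching one would mean that $X\beta$ matches $F(Y)$. By Lemma 5(b) the move $y$ is then of type E2, so that term was not included.

If Black next fills a liberty of a guard, Lemma 3(a) applies. Otherwise White calls maze 1 and Lemma 3(b) applies. ∎

*Proof of Theorem 1.* The position is computable from $M$. By Lemmas 1, 4 and 6, White has a forced win exactly when $M$ halts. Membership in $\Sigma^0_1$ was shown in Section II-A. ∎

## V. Discussion

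### A. Consequences for Computational Theories of Games

The undecidability of *Magic* suggested that models with finitely many positions miss something about real games [4]. Theorem 1 shows that, for Go on boards of arbitrary size under the stated rules, undecidability also arises within those models. No play of our position contains a tape. Each value of $\tau$ follows only a few squares, and the computation appears in the requirement that one pair of strategies handle every $\tau$.

Under the rules of Theorem 1, no computable function of $n$ bounds the length of White's fastest forced win. Such a bound would decide the problem by finite search.

Teams are essential to the result. With a single White player, the knowledge-set argument of Theorem 2 decides forced wins even when rejections are private.

### B. Real-world Playability and Legality

Our boards are enormous, and their size depends on $M$. Unlike [4], we make no claim about a game of tournament size. We also take the starting position to be common knowledge, and do not show how blindfolded players would reach it.

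The choice of rules matters. Superko makes the game finite and hence decidable. A referee whose rejections can be heard across the table makes forced wins decidable by Theorem 2, even if the players never attempt to signal. Lemma 4 also uses the absence of reasons for rejection, so one natural variant is not covered.

**Open Problem.** Is the forced-win problem undecidable when rejections are private but distinguish occupied points from suicide and ko violations?

## VI. Conclusion

We have shown that forced wins in $n\times n$ Rengo Kriegspiel are equivalent to the Halting Problem, under area scoring, basic ko, no suicide and private, unexplained rejections. Announcing the rejections makes the same problem decidable. The answer to Hearn and Demaine's question therefore depends on whether players hear their partners' failed attempts.
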